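# Guaranteed Discovery of Exponentially Many Control-Endogenous Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that shares a room with a few dozen movable objects can visit only a vanishing fraction of their arrangements in its lifetime. Can it still learn, from raw observations full of distractions, a latent state that is correct on nearly all of them? Known finite-sample guarantees for control-endogenous state discovery grow polynomially with the number of latent states. We show that this number can be replaced by the *congestion* of the latent dynamics, which for deterministic dynamics is an inverse vertex expansion. Our algorithm, `Spread`, follows a single trajectory without rewards and recovers the encoder and the dynamics on all but an $\varepsilon$ fraction of the states. Its number of steps is polynomial in the congestion and in the logarithms of the number of states and the number of candidate models. The bound is polynomial in the number of joints for an arm, in the number of objects for a robot that carries them, and in the diameter for any group of moves. No factorization is assumed, and random exploration may be exponentially slow. The result extends to a class of stochastic dynamics and yields navigation to goal images. A lower bound shows that the diameter cannot replace the congestion.

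## 1 Introduction

An agent's observations mix what it can control with much that it cannot. Lamb et al. (2022) asked whether the controllable part, the *control-endogenous latent state*, can be discovered from one stream of observations and actions. They proposed multi-step inverse models for this purpose. Later work corrected their asymptotic analysis (Levine et al., 2024) and gave a finite-sample algorithm (Levine et al., 2025).

All of this work concerns latent spaces small enough to enumerate. Lamb et al. name the consequence themselves: an arm with many joints, or a robot with several objects, is out of reach. With $J$ objects and $b$ locations there are $b^J$ arrangements. Revisiting states, counting visits and building a table of transitions are then all impossible. Since the agent sees so few of the states, it is not clear that discovery is possible at all.

We show that it is. The difficulty is governed by how crowded the routes between states must be, which we measure by a number $C$ called the congestion. Suppose the true encoder and dynamics belong to a class $\mathcal M$ of models with at most $N$ states and $A$ actions, and the noise has mixing time $t_{\rm mix}$. Our main result, Theorem 5.3, recovers both to error $\varepsilon$ from a single trajectory of length

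$$
\widetilde O\!\left(\frac{A\,C^2\log^2\!N\,\log|\mathcal M|}{\varepsilon^2}\left(\frac{C\log N}{\varepsilon}+t_{\rm mix}\right)\right).
$$

Here $\widetilde O$ hides logarithms of the displayed factors. For strongly connected deterministic dynamics $C\le N$, so small worlds remain covered. For the robot above $C\le 3Jb^2$. For Rubik's cube, which has about $4\times10^{19}$ states, $C\le20$.

The algorithm repeatedly draws a plausible model and uses it to choose one step that maximizes the entropy of the next latent state. It scores models by how well they infer a sequence of actions from the observation at its end. The main new fact is that this greedy rule cannot get stuck: a state distribution whose entropy cannot be raised much in one step already covers almost every state. The agent therefore never has to trust a model more than one step beyond its data.

## 2 Prior Approaches

**Limitations of multi-step inverse methods:** Efroni et al. (2022a) introduced the exogenous block MDP. Their algorithm, PPE, predicts which action sequence produced an observation, and our score builds on that idea. PPE needs episodic resets and keeps one action sequence per latent state. AC-State (Lamb et al., 2022) and ACDF (Levine et al., 2024) need no resets, but their guarantees are asymptotic and assume a policy that covers the states. STEEL (Levine et al., 2025) is the closest result. It learns deterministic dynamics from one trajectory by revisiting every state many times. Its bound is polynomial in the number of states, as are the bounds of Efroni et al. (2022b) and Mhammedi et al. (2024) for exogenous noise.

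**Limitations of methods for large latent spaces:** FactoRL (Misra et al., 2021) handles exponentially many states. It requires episodes and factored transitions and emissions, and it has no separate exogenous process. Amortila et al. (2024) show that most tractable classes of MDPs become intractable under rich observations. Their positive condition, pushforward coverability, is a relative of coverability (Xie et al., 2023). It equals the number of states for strongly connected deterministic dynamics.

**Limitations of entropy and empowerment objectives:** Maximizing state entropy is an established exploration principle (Hazan et al., 2019; Pong et al., 2020). So is maximizing the information that the final state carries about behavior (Gregor et al., 2016). Existing guarantees assume a global planner, a tabular model or idealized goal reaching. Bastankhah et al. (2026) characterize the representations at the optimum of an empowerment objective. Our concern is the amount of interaction needed when the encoder and dynamics are both unknown.

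**Limitations of results on expansion:** Congestion and expansion are classical tools for Markov chains (Sinclair, 1992; Babai, 1991). Directed vertex expansion characterizes the fastest mixing chain on a graph up to polynomial and logarithmic factors (Lau et al., 2023). Hsu et al. (1997) use an expansion condition for sampling-based motion planning. These works have direct access to the state space and its geometry.

**Significance of this work:** To our knowledge, this is the first guarantee for state discovery under exogenous noise that is polylogarithmic in the number of endogenous states. It is a statistical guarantee, and `Spread` is not computationally efficient.

| | PPE | AC-State, ACDF | STEEL | FactoRL | `Spread` |
|---|---|---|---|---|---|
| Single trajectory | no | yes | yes | no | yes |
| Temporally correlated distractors | yes | yes | yes | no | yes |
| Finite-sample bound | yes | no | yes | yes | yes |
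| Needs no factorization | yes | yes | yes | no | yes |
| Exponentially many states | no | no | no | yes | yes |
| Efficient given a supervised learning oracle | yes | – | yes | yes | no |

## 3 Exogenous Block MDP Setting

**Notation and Assumptions:** The endogenous state $s_t$ lies in a finite set $\mathcal S$, and the action lies in a set $\mathcal A$ of size $A$. An exogenous Markov chain $e_t$ evolves independently of the states and actions. The agent observes $x_t\sim q(\cdot\mid s_t,e_t)$, and an unknown encoder satisfies $f_\star(x_t)=s_t$. The exogenous state need not be finite or decodable.

The exogenous chain has stationary law $\nu$ and mixing time at most $t_{\rm mix}$. From any start, $j\,t_{\rm mix}$ steps bring it within total variation distance $2^{-j}$ of $\nu$. We write $Q(\cdot\mid s)=\int q(\cdot\mid s,e)\,\nu(de)$ for the stationary emission, and $u$ for the uniform law on $\mathcal S$. The agent has one trajectory, which starts anywhere.

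Taking action $a$ in state $s$ produces an *outcome* $o\sim p(\cdot\mid s,a)$ from a finite set, and the next state is $T(s,a,o)$. We write $P(s'\mid s,a)$ for the resulting kernel. With a single possible outcome, this is the deterministic setting of Lamb et al. (2022). With $x=s$ and $o=s'$, it is an arbitrary fully observed MDP. The agent sees the outcomes, except in Theorem 5.6.

A *model* $m$ consists of a state set $\mathcal S_m$, an encoder $f_m$ into $\mathcal S_m$, and dynamics $(p_m,T_m)$ with kernel $P_m$.

**Assumption 3.1 (Realizability).** The agent has a finite class $\mathcal M$ of models, each with at most $N$ states. It contains the true model $m_\star=(\mathcal S,f_\star,p,T)$.

Models do not describe the emissions or the noise. One should think of $\log|\mathcal M|$ as the description length of an encoder and a latent simulator.

A *strategy* is a randomized, history-dependent rule that sees the latent state, takes actions, and stops after a finite expected time. Its *load* at $s$ is the expected number of actions it takes in $s$.

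**Definition 3.2 (Congestion).** The dynamics have *congestion at most $C$* if the following holds for every nonempty $U\subseteq\mathcal S$. Some strategy, started uniformly on $U$, stops in a uniform state of $\mathcal S$ and has load at most $C/|U|$ everywhere.

They have *routing congestion at most $R$* if some strategy, given an independent uniform start and goal, stops at the goal and has load at most $R/|\mathcal S|$ everywhere.

We assume that the true dynamics have congestion at most $C$. The agent knows $C$ and $t_{\rm mix}$ but does not know the strategies. Throughout, $C,R\ge1$.

**Justification of Assumptions:** The diameter bounds the length of routes, while the congestion also accounts for their overlap. It is small in the systems that motivate this paper.

**Proposition 3.3.**

1. Routing congestion at most $R$ implies congestion at most $R$. Adding actions increases neither.
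2. For deterministic dynamics, let $\partial V$ be the set of states in $V$ from which some action leaves $V$. The congestion is at most $C$ if and only if $|\partial V|\ge |V|(1-|V|/|\mathcal S|)/C$ for all $V\subseteq \mathcal S$. If the dynamics are strongly connected, one may take $R=|\mathcal S|$.
3. Let $\mathcal S$ be a group, and let each action multiply on the right by a possibly random element whose law depends only on the action. If every state can be reached from the identity in at most $D$ expected steps, one may take $R=D$.
4. Suppose $J$ joints each move separately and deterministically on a strongly connected graph with at most $b$ positions. One may take $R=Jb$.
5. Suppose a robot moves on a strongly connected directed map with $b$ cells and can carry any one of $J$ objects along with it. One may take $R=3Jb^2$.

Item 3 applies to Rubik's cube with $D=20$ (Rokicki et al., 2013). By item 1, these bounds survive the addition of actions that undo the agent's progress, such as the resets in the maze of Lamb et al. (2022). Such actions can make random exploration exponentially slow.

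**Goal:** We want a model that agrees with the truth up to renaming the states. A *matching* is a map $\sigma:\mathcal S\to\mathcal S_m\cup\{\dagger\}$ that takes each value in $\mathcal S_m$ at most once. Set $\mathrm{err}_{m,\sigma}(s)=1$ if $\sigma(s)=\dagger$, and otherwise

$$
\mathrm{err}_{m,\sigma}(s)=\min\Big\{1,\ Q\big(f_m(x)\ne\sigma(s)\mid s\big)+\max_{a}\mathrm{TV}\big(P_m(\cdot\mid\sigma(s),a),\ \sigma_\#P(\cdot\mid s,a)\big)\Big\}.
$$

Here $\sigma_\#P(\cdot\mid s,a)$ is the law of $\sigma(s')$ for $s'\sim P(\cdot\mid s,a)$. The error of the model is

$$
\mathrm{Err}(m)=\min_\sigma\ \mathbb E_{s\sim u}\,\mathrm{err}_{m,\sigma}(s).
$$

A small error means that, on most states, the encoder discards the noise, keeps different states apart, and has the correct transitions. The average is over all states, including those the agent never visited.

## 4 Spread: Discovering Latent States by Greedy Entropy Ascent

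We add a symbol $\bot$, called *pass*, to the actions. It leaves the state unchanged, has one dummy outcome, and is carried out by taking no step in the environment. Let $\mathcal A_+=\mathcal A\cup\{\bot\}$ and $B=A+1$.

A *word* is a sequence of pairs, each an element of $\mathcal A_+$ and an outcome. A *policy for step $k$* maps words of length $k$ to distributions on $\mathcal A_+$. It does not look at observations, so it cannot react to the noise.

**Algorithm 1 (`Spread`).** The parameters are $n$, $K$ and $\tau$. Give every model weight one. In round $i=1,\dots,n$, let $\rho_i$ be the normalized weights and do the following.

1. **Wait.** Let $x$ be the current observation. Take a fixed action $\tau$ times. For each model $m$, start from $f_m(x)$ and follow $T_m$ along these actions and outcomes. For a word $w$, let $z_m(w)$ be the state reached by then following $T_m$ along $w$.
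2. **Plan.** For $k=0,\dots,K-1$, draw a fresh model $m_k\sim\rho_i$. Choose a policy $\pi_k$ for step $k$ that maximizes the entropy of $z_{m_k}(w)$. Here $w$ has length $k+1$, with actions from $\pi_0,\dots,\pi_k$ and outcomes from $m_k$.
3. **Probe.** Draw $k$ uniformly from $\{0,\dots,K-1\}$. Execute $\pi_0,\dots,\pi_{k-1}$ and then one uniform element of $\mathcal A_+$. Let $w$ be the resulting word and $x'$ the current observation.
4. **Score.** Let $\mathbb P_m$ be the law of this probe's word when model $m$ generates the outcomes. Multiply the weight of $m$ by
$$
\ell_i(m)=\Big[\mathbb P_m(w)\cdot \mathbb P_m\big(w\mid z_m=f_m(x')\big)\Big]^{1/4}.
$$
A probability conditioned on a null event is taken to be zero.

Return a model $\widehat m$ of largest final weight.

The first factor in the score is the same for all models when the dynamics are deterministic. The second factor is a multi-step inverse model, and it equals

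$$
\frac{\mathbf 1\{z_m(w)=f_m(x')\}\ \mathbb P_m(w)}{\mathbb P_m\big(z_m=f_m(x')\big)}.
$$

An encoder that retains noise fails the indicator, and one that merges states inflates the denominator. No separate bottleneck is needed. Passes hide the true length of the probe, so periodic dynamics need no special treatment.

## 5 Theoretical Analysis

This section states the results. All proofs are in Appendix A. Logarithms are natural unless marked, and $H$ denotes entropy.

### 5.1 High-Level Intuition

The argument has two parts. The first is geometric: until the state distribution covers almost everything, some single step raises its entropy by a definite amount. Entropy is at most $\log N$, so this cannot go on for long.

The second part is statistical. A model that scores well on the probe with index $k$ matches the true states one step beyond the first $k$ steps of the plan. It therefore predicts the entropy of every possible next step.

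Drawing a fresh model at each step joins the two parts. Model $m_k$ is independent of the earlier steps on which it is evaluated, so it cannot have steered the plan toward its own mistakes. Errors then add over the plan instead of multiplying.

### 5.2 A Local Maximum of Entropy Covers the State Space

For a law $\mu$ on $\mathcal S$, let $\mathcal K(\mu)$ be the set of laws reachable from $\mu$ in one step of the true dynamics. The step may use any randomized, state-dependent choice from $\mathcal A_+$. Define the *gain*

$$
G(\mu)=\max_{\mu'\in\mathcal K(\mu)}H(\mu')-H(\mu)\ \ge 0 .
$$

**Proposition 5.1.** If the congestion is at most $C$, then for every $\mu$ and every $\varphi:\mathcal S\to[0,1]$,

$$
\mathbb E_u\varphi\le 2\,\mathbb E_\mu\varphi+4C\,G(\mu).
$$

This holds for arbitrary stochastic dynamics and does not involve the number of states.

### 5.3 The Inverse Model Matches States One Step Ahead

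Fix a round, a plan and a probe index $k$. Write $\mathbb P_\star=\mathbb P_{m_\star}$ and $s(w)=z_{m_\star}(w)$. Suppose that $w\sim\mathbb P_\star$ and that $x'\sim Q(\cdot\mid s(w))$ given $w$. The waiting phase makes this true up to a negligible error. Define

$$
d_k(m)=1-\frac12\,\mathbb E\left[\sqrt{\frac{\mathbb P_m(w)}{\mathbb P_\star(w)}}+\sqrt{\frac{\mathbb P_m(w\mid z_m=f_m(x'))}{\mathbb P_\star(w\mid s=f_\star(x'))}}\right],
\qquad \eta_k(m)=\sqrt{B\,d_k(m)} .
$$

Let $\mu_k$ be the law of the true state after $\pi_0,\dots,\pi_{k-1}$. For a policy $\pi$ for step $k$, let $H_m(\pi)$ be the entropy of $z_m$ after $\pi_0,\dots,\pi_{k-1},\pi$, when $m$ generates the outcomes.

**Proposition 5.2.** For every model $m$:

(a) some matching $\sigma$ satisfies $\mathbb E_{\mu_k}\mathrm{err}_{m,\sigma}\le 8\eta_k(m)$;

(b) for every $\pi$ and every $\lambda\in(0,1]$, we have $|H_m(\pi)-H_{m_\star}(\pi)|\le 6\eta_k(m)\log(N/\lambda)+\lambda$.

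### 5.4 Discovery of the Full Latent State

**Theorem 5.3 (Main result).** Suppose Assumption 3.1 holds and the congestion is at most $C$. For $\varepsilon,\delta\in(0,1)$, put $L=\log(32CN/\varepsilon)$ and $\Lambda=\log(3|\mathcal M|/\delta)$. Run `Spread` with

$$
K=\Big\lceil\frac{16CL}{\varepsilon}\Big\rceil,\qquad
n=\Big\lceil B\Lambda\Big(\frac{128CL}{\varepsilon}\Big)^2\Big\rceil,\qquad
\tau=t_{\rm mix}\Big\lceil\log_2\frac{3n}{\delta}\Big\rceil .
$$

Then $\mathrm{Err}(\widehat m)\le\varepsilon$ with probability at least $1-\delta$. The trajectory has length at most

$$
n(K+\tau)=O\!\left(\frac{AC^2L^2\Lambda}{\varepsilon^2}\Big(\frac{CL}{\varepsilon}+t_{\rm mix}\log\frac n\delta\Big)\right).
$$

For a small deterministic world, let $\mathcal M$ pair each encoder in a class $\mathcal F$ with every transition table. Take $C=N$ and accuracy $\varepsilon/N$. Then the transitions are recovered exactly and every state is decoded with error at most $\varepsilon$, in $\mathrm{poly}(N,A,\log|\mathcal F|,t_{\rm mix},1/\varepsilon)$ steps. This is the kind of guarantee that STEEL provides, although STEEL has better exponents in that regime.

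If the agent can stand still, the dynamics can be learned without any mixing of the noise.

**Corollary 5.4 (Arbitrary noise).** Let $(e_t)$ be any process independent of the agent's randomness and the endogenous randomness. Suppose a known action leaves every state unchanged. Use it to carry out passes, and set $\tau=0$. Then Theorem 5.3 holds, with at most $nK$ steps, for the error defined without the encoder term.

The learned model can also be used for control.

**Theorem 5.5 (Navigation).** Let $m$ have routing congestion at most $R$ and $\mathrm{Err}(m)\le\varepsilon$. Let the start and the goal $g$ be independent and uniform on $\mathcal S$, and let the noise be stationary. The agent is shown one independent image $x_g\sim Q(\cdot\mid g)$. It runs the routing strategy of $m$ on the codes $f_m(x_t)$, with target $f_m(x_g)$. Then it stops at $g$ within $t$ steps with probability at least $1-5R\varepsilon-2R/t$.

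If the true dynamics have routing congestion at most $R$, models without this property can be discarded before learning. Theorem 5.5 then applies to $\widehat m$.

### 5.5 Stochastic Dynamics with Hidden Outcomes

Now suppose the agent sees only observations and its own actions, and a model is a triple $(\mathcal S_m,f_m,P_m)$. Some condition is needed, because an independent random factor of $s$ cannot be told apart from noise. For a possible successor $s'$ of $s$, define the one-step inverse model

$$
\iota(a\mid s,s')=\frac{P(s'\mid s,a)}{\sum_{a'}P(s'\mid s,a')}.
$$

The dynamics are *$\gamma$-separated* if $\|\iota(\cdot\mid s,s')-\iota(\cdot\mid s,s'')\|_\infty\ge\gamma$ for any two distinct successors $s',s''$ of any state $s$. This is a margin condition in the spirit of Du et al. (2019). For example, take deterministic dynamics and replace the chosen action by a uniform one with probability $\alpha<1$. The result is $(1-\alpha)/A$-separated.

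**Theorem 5.6.** Suppose the true model lies in $\mathcal M$, is $\gamma$-separated, and has congestion at most $C$. Let $t_0$ be the step bound of Theorem 5.3 with failure probability $\delta/2$. Without seeing outcomes, an algorithm achieves $\mathrm{Err}(\widehat m)\le\varepsilon$ with probability at least $1-\delta$. It uses one trajectory of $O\big(t_0^3A^2\log(2|\mathcal M|)/(\gamma\delta)^2\big)$ steps.

### 5.6 The Diameter Cannot Replace the Congestion

**Theorem 5.7.** For each $d\ge2$ there is a class of $2^{d+1}$ deterministic, fully observed models with three actions, $2^{d+1}$ states, diameter at most $2d+1$, and congestion at most $C=2^{d+1}$, with the following property. Any algorithm that takes at most $C/8$ steps has error greater than $1/25$, with probability at least $3/8$, on some member of the class.

Hence no bound can be polynomial in the diameter, $\log N$ and $\log|\mathcal M|$ alone. A polynomial dependence on $C$ is necessary.

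## 6 Conclusion

An agent can discover its control-endogenous state without visiting more than a tiny fraction of the state space. It suffices that the encoder and dynamics have a short description and that the state space has no narrow passages. A multi-step inverse score and greedy entropy ascent then handle representation learning and exploration together, in a single trajectory.

**Limitations and Future Work:** `Spread` maintains weights over the whole class and computes entropies exactly. Some computational cost appears unavoidable for navigation. In the multiplicative group modulo a prime $r$, with actions that multiply by $g^{2^j}$ for a generator $g$, we may take $R=\lceil\log_2 r\rceil$, yet routing computes discrete logarithms. An efficient version would therefore need suitable oracles or more structure.

The guarantee is an average over states, so it says nothing about one designated rare goal. The exponents in Theorems 5.3 and 5.6 are not matched by Theorem 5.7 and can probably be improved. We report no experiments.

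## Appendix A: Detailed Theory and Proofs

For laws $\alpha,\alpha'$ on a finite set, write $\mathsf h^2(\alpha,\alpha')=1-\sum\sqrt{\alpha\alpha'}=\frac12\sum(\sqrt\alpha-\sqrt{\alpha'})^2$. We use the standard bound $\mathrm{TV}\le\sqrt{2\mathsf h^2}$.

### A.1 Bounds on the Congestion

*Proof of Proposition 3.3.*

**Item 1.** Condition the routing strategy on starting in $U$. The goal remains uniform, and each load grows by a factor of at most $|\mathcal S|/|U|$. Extra actions can be ignored.

**Item 2.** A strategy that starts uniformly on $V$ and ends uniformly on $\mathcal S$ leaves $V$ with probability at least $1-|V|/|\mathcal S|$. To do so it must act in $\partial V$. Hence $|\partial V|\,C/|V|\ge1-|V|/|\mathcal S|$.

For the converse, fix $U$ and prescribe the net outflow $c(s)=\mathbf 1_U(s)/|U|-1/|\mathcal S|$ at each state. For every $V$,

$$
|U|\,c(V)=|V\cap U|-\frac{|U||V|}{|\mathcal S|}\le|V|\Big(1-\frac{|V|}{|\mathcal S|}\Big)\le C\,|\partial V| .
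$$

Gale's (1957) theorem states that a flow with prescribed net outflows summing to zero exists if and only if no node set has a prescribed outflow above the capacity of the arcs leaving it. Split each state into an entry node and an exit node, joined by an arc of capacity $C/|U|$. Place the supply $c(s)$ at the entry node, and give the transitions infinite capacity. A finite cut whose entry nodes are $V$ has capacity at least $|\partial V|\,C/|U|$, so a flow exists. Decompose it into paths and discard cycles. Sending mass along these paths, and leaving the remaining mass in place, gives the strategy.

Finally, routing along simple paths gives load at most one everywhere, so $R=|\mathcal S|$ is valid.

**Item 3.** To go from $s$ to $g$, use the left translate by $s$ of a strategy from the identity to $s^{-1}g$. By symmetry all states have the same load, and the loads sum to at most $D$.

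**Item 4.** Move the joints to their goals one at a time, along simple paths. While one joint moves, the others are independent and uniform. That phase therefore puts load at most $b/|\mathcal S|$ on any state.

**Item 5.** Here $|\mathcal S|=b^{J+1}$. For each object in turn, walk to it and carry it to its goal. Then walk to the robot's goal. Use simple paths throughout. During each of the $J+1$ walks, all objects have independent uniform positions, so the load is at most $b^{-J}=b/|\mathcal S|$. During each of the $J$ carries, the same holds for the other $J-1$ objects, so the load is at most $b^2/|\mathcal S|$. The sum is at most $3Jb^2/|\mathcal S|$. ∎

### A.2 Small Gain Implies Coverage

For $\psi:\mathcal S\to\mathbb R$, write $P\psi(s,a)=\sum_{s'}P(s'\mid s,a)\psi(s')$. In particular $P\psi(s,\bot)=\psi(s)$.

**Lemma A.1.** For every law $\psi$ on $\mathcal S$,

$$
\mathrm{TV}(\psi,u)\le C\sum_s\Big(\psi(s)-\min_{a\in\mathcal A_+}P\psi(s,a)\Big).
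$$

*Proof.* Let $U=\{s:\psi(s)\ge1/|\mathcal S|\}$, which is nonempty. Run the strategy of Definition 3.2 from $U$, and let $\zeta$ be its stopping time. Since $\mathbb E\zeta<\infty$, telescoping gives

$$
\frac{\mathrm{TV}(\psi,u)}{|U|}=\frac{\psi(U)}{|U|}-\frac1{|\mathcal S|}
=\mathbb E[\psi(s_0)-\psi(s_\zeta)]
=\mathbb E\sum_{t<\zeta}\big(\psi(s_t)-P\psi(s_t,a_t)\big).
$$

A term with $s_t=s$ is at most $\psi(s)-\min_{a\in\mathcal A_+}P\psi(s,a)$, which is nonnegative. The expected number of such terms is at most $C/|U|$. ∎

*Proof of Proposition 5.1.* Let $\psi$ maximize entropy over the polytope $\mathcal K(\mu)$, and write $G=G(\mu)$. For any $\mu'\in\mathcal K(\mu)$, the derivative of $H$ at $\psi$ toward $\mu'$ is nonpositive. This means that $\operatorname{supp}\mu'\subseteq\operatorname{supp}\psi$ and

$$
H(\psi)\ge\sum_s\mu'(s)\log\frac1{\psi(s)} .\tag{1}
$$

Passing shows that $\mu\in\mathcal K(\mu)$, so $\operatorname{supp}\mu\subseteq\operatorname{supp}\psi$.

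Choose $a(s)\in\mathcal A_+$ to minimize $P\psi(s,a)$. Define $g(s)=1-P\psi(s,a(s))/\psi(s)$ on the support of $\psi$, and $g(s)=0$ elsewhere. Then $g$ takes values in $[0,1]$, and Lemma A.1 reads

$$
\mathrm{TV}(\psi,u)\le C\,\mathbb E_\psi g .\tag{2}
$$

Apply (1) to the law reached from $\mu$ by the actions $a(s)$. By Jensen's inequality and $-\log(1-g)\ge g$,

$$
H(\psi)\ge\sum_s\mu(s)\log\frac1{(1-g(s))\psi(s)}\ge H(\mu)+\mathrm{KL}(\mu\|\psi)+\mathbb E_\mu g .
$$

Thus

$$
\mathrm{KL}(\mu\|\psi)+\mathbb E_\mu g\le G.\tag{3}
$$

For any $\varphi:\mathcal S\to[0,1]$, the Gibbs variational inequality gives

$$
\mathrm{KL}(\mu\|\psi)+\mathbb E_\mu\varphi\ \ge\ -\log\mathbb E_\psi e^{-\varphi}\ \ge\ \mathbb E_\psi(1-e^{-\varphi})\ \ge\ \tfrac12\,\mathbb E_\psi\varphi .\tag{4}
$$

Taking $\varphi=g$ in (4) and using (3) gives $\mathbb E_\psi g\le2G$. By (2), $\mathrm{TV}(\psi,u)\le2CG$. For general $\varphi$, (3) and (4) give $\mathbb E_\psi\varphi\le2\mathbb E_\mu\varphi+2G$. Therefore

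$$
\mathbb E_u\varphi\le \mathbb E_\psi\varphi+\mathrm{TV}(\psi,u)\le2\mathbb E_\mu\varphi+2G+2CG ,
$$

and $C\ge1$ finishes the proof. ∎

### A.3 A Good Inverse Model Yields a Matching

*Proof of Proposition 5.2.* Write $d=d_k(m)$ and $\eta=\eta_k(m)$. For $y\in\mathcal S$ and $z\in\mathcal S_m$, define the overlap

$$
\beta(y,z)=\sum_w\sqrt{\mathbb P_\star(w\mid s=y)\,\mathbb P_m(w\mid z_m=z)}\in[0,1].
$$

Given $s(w)$, the word $w$ and the observation $x'$ are independent. Hence

$$
2d=\mathsf h^2(\mathbb P_\star,\mathbb P_m)+\mathbb E\big[1-\beta(s(w),f_m(x'))\big],
$$

and each of the two nonnegative terms is at most $2d$.

**The matching.** Only words with $s(w)=y$ and $z_m(w)=z$ contribute to $\beta(y,z)$. By Cauchy–Schwarz,

$$
\beta(y,z)^2\le\mathbb P_\star(z_m=z\mid s=y)\ \mathbb P_m(s=y\mid z_m=z).\tag{5}
$$

If $\beta(y,z)^2>1/2$, both factors exceed $1/2$. So each $y$ and each $z$ belongs to at most one such pair. Set $\sigma(y)=z$ for these pairs, and $\sigma(y)=\dagger$ for all other $y$.

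Every other pair has $1-\beta\ge1-1/\sqrt2>1/4$. Markov's inequality gives

$$
\Pr\big[f_m(x')\ne\sigma(s(w))\big]\le8d .\tag{6}
$$

By conditional independence and (5), $\Pr[z_m(w)\ne f_m(x')]\le\mathbb E[1-\beta^2]\le2\,\mathbb E[1-\beta]\le4d$. Together with (6),

$$
\mathbb P_\star\big[z_m(w)\ne\sigma(s(w))\big]\le12d .\tag{7}
$$

**Changing the last step.** Let $\mathbb P^\pi_\star$ and $\mathbb P^\pi_m$ be the laws of the word when $\pi$ replaces the uniform last step. This multiplies $\mathbb P_\star(w)$ and $\mathbb P_m(w)$ by the same factor, which is at most $B$. Hence (7) and the bound on $\mathsf h^2$ give

$$
\mathbb P_\star^\pi\big[z_m(w)\ne\sigma(s(w))\big]\le12\eta^2,\qquad
\mathrm{TV}(\mathbb P^\pi_\star,\mathbb P^\pi_m)\le\sqrt{2B\cdot2d}=2\eta .\tag{8}
$$

**Part (b).** Couple $w\sim\mathbb P_\star^\pi$ and $w'\sim\mathbb P_m^\pi$ maximally. Let $Y=s(w)$ and $Z=z_m(w')$. By (8), the event $Z\ne\sigma(Y)$ has probability

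$$
\theta\le\min\{1,12\eta^2\}+2\eta\le6\eta .
$$

Outside this event, $Y$ and $Z$ determine each other. The binary entropy of $\theta$ is at most $\theta\log(e/\theta)$. So both $H(Y\mid Z)$ and $H(Z\mid Y)$ are at most $\theta\log N+\theta\log(e/\theta)$, and so is $|H(Y)-H(Z)|$. Finally, $1+\log(\lambda/\theta)\le\lambda/\theta$ gives $\theta\log(e/\theta)\le\theta\log(1/\lambda)+\lambda$.

**Part (a).** Let $v$ be the prefix of $w$ of length $k$, so that $s(v)\sim\mu_k$. The last symbol is a pass with probability $1/B$, independently of $v$. Conditioning (6) and (7) on this event gives

$$
\mathbb E_{y\sim\mu_k}\,Q\big(f_m(x)\ne\sigma(y)\mid y\big)\le8\eta^2,\qquad
\mathbb P_\star\big[z_m(v)\ne\sigma(s(v))\big]\le12\eta^2.\tag{9}
$$

The first bound includes the states with $\sigma(y)=\dagger$.

Now let $\pi$ choose at $v$ an action $a$ that attains the maximum in $\mathrm{err}_{m,\sigma}(s(v))$, or any action if $\sigma(s(v))=\dagger$. When $z_m(v)=\sigma(s(v))$, coupling the two outcomes bounds that maximum by

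$$
\mathrm{TV}\big(p(\cdot\mid s(v),a),\,p_m(\cdot\mid z_m(v),a)\big)+\mathbb P^\pi_\star\big[z_m(w)\ne\sigma(s(w))\mid v\big].
$$

Average over $v$ under the true law. The second term contributes at most $12\eta^2$, by (8). The first term averages to the distance between $\mathbb P^\pi_\star$ and the law with the true marginal of $v$ and the model's last outcome. By the triangle inequality through $\mathbb P^\pi_m$, this is at most $2\,\mathrm{TV}(\mathbb P_\star^\pi,\mathbb P_m^\pi)\le4\eta$.

Adding (9), we get $\mathbb E_{\mu_k}\mathrm{err}_{m,\sigma}\le32\eta^2+4\eta$. This is at most $8\eta$ when $\eta\le1/8$. For larger $\eta$ the claim is trivial. ∎

### A.4 Proof of the Main Result

*Proof of Theorem 5.3.*

**Step 1: Refreshing the noise.** Consider an ideal environment in which the exogenous state at the end of each waiting phase is replaced by an independent draw from $\nu$, before the observation is emitted. The algorithm uses no observation from inside a waiting phase. By the choice of $\tau$, the real and ideal runs can be coupled to agree with probability at least $1-\delta/3$. We work in the ideal environment.

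Let $\mathcal H_i$ consist of everything the algorithm has used up to the end of the wait in round $i$. It determines $\rho_i$ and all the maps $z_m$. Given $\mathcal H_i$, the plan and $k$, the word has law $\mathbb P_\star$ and is independent of the refreshed exogenous chain. That chain is stationary, and the number of real steps in the probe is a function of the word. Hence $x'\sim Q(\cdot\mid s(w))$ given $w$, as Proposition 5.2 requires.

**Step 2: Estimation.** This is the usual exponential-weights argument for Hellinger loss (Zhang, 2006). In round $i$ define

$$
D_i(m)=\mathbb E\Big[\frac1K\sum_{k<K}d_k(m)\ \Big|\ \mathcal H_i\Big],\qquad
\Delta_i=\sum_m\rho_i(m)D_i(m),
$$

where the expectation is over the plan. Almost surely $\ell_i(m_\star)>0$. The inequality $(\alpha\alpha')^{1/4}\le(\sqrt\alpha+\sqrt{\alpha'})/2$ gives

$$
\mathbb E\big[\ell_i(m)/\ell_i(m_\star)\mid\mathcal H_i\big]\le1-D_i(m).
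$$

Let $W_j(m)=\prod_{i\le j}\ell_i(m)/\ell_i(m_\star)$. Since $1-y\le e^{-y}$, both

$$
\sum_mW_j(m)\exp\Big(\sum_{i\le j}D_i(m)\Big)
\qquad\text{and}\qquad
\Big(\sum_mW_j(m)\Big)\exp\Big(\sum_{i\le j}\Delta_i\Big)
$$

are nonnegative supermartingales that start at $|\mathcal M|$. For the second, we use $\rho_j\propto W_{j-1}$. Also $W_n(\widehat m)\ge W_n(m_\star)=1$. By Markov's inequality, with probability at least $1-2\delta/3$,

$$
\sum_{i\le n}D_i(\widehat m)\le\Lambda
\qquad\text{and}\qquad
\sum_{i\le n}\Delta_i\le\Lambda .\tag{10}
$$

**Step 3: The gains are small.** Set $\lambda=\varepsilon/(32C)$, so that $L=\log(N/\lambda)$. Fix a round and a plan.

The true state is a function of the word. So some policy $\pi$ for step $k$ has $H_{m_\star}(\pi)=H(\mu_k)+G(\mu_k)$. The policy $\pi_k$ maximizes $H_{m_k}$. Applying Proposition 5.2(b) to both policies gives

$$
H(\mu_{k+1})\ge H(\mu_k)+G(\mu_k)-12L\,\eta_k(m_k)-2\lambda .
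$$

Sum over $k<K$ and use $0\le H\le\log N\le L$. This yields

$$
\frac1K\sum_{k<K}G(\mu_k)\le\frac LK+\frac{12L}{K}\sum_{k<K}\eta_k(m_k)+2\lambda .
$$

Given $\mathcal H_i$, the function $d_k(\cdot)$ depends only on $\pi_0,\dots,\pi_{k-1}$. The model $m_k\sim\rho_i$ is drawn independently of these policies. Therefore $\mathbb E[\frac1K\sum_kd_k(m_k)\mid\mathcal H_i]=\Delta_i$. Let $\overline G_i$ be the conditional expectation of the left side of the last display. By Jensen's inequality,

$$
\overline G_i\le\frac LK+12L\sqrt{B\Delta_i}+2\lambda .\tag{11}
$$

**Step 4: Accuracy under the uniform law.** For any model, plan and $k$, take the matching from Proposition 5.2(a). Apply Proposition 5.1 with $\varphi=\mathrm{err}_{m,\sigma}$ to get

$$
\mathrm{Err}(m)\le16\,\eta_k(m)+4C\,G(\mu_k).
$$

The left side does not depend on the plan or on $k$. Averaging over both gives, for all $m$ simultaneously,

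$$
\mathrm{Err}(m)\le16\sqrt{B\,D_i(m)}+4C\,\overline G_i .
$$

Put $m=\widehat m$ and average over $i$. By (10), (11) and concavity of the square root,

$$
\mathrm{Err}(\widehat m)\le(16+48CL)\sqrt{\frac{B\Lambda}{n}}+\frac{4CL}{K}+8C\lambda
\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 ,
$$

where we used $16+48CL\le64CL$. The failure probabilities in Steps 1 and 2 sum to $\delta$. Each round takes at most $\tau+K$ steps. ∎

*Proof of Corollary 5.4.* Condition on the whole exogenous sequence, and omit Step 1. Every pass now takes one step. Given $\mathcal H_i$ and $k$, the probe therefore ends at a time $t$ that does not depend on the word. So $x'\sim q(\cdot\mid s(w),e_t)$ given $w$.

The proof of Proposition 5.2 works for any emission kernel, so we use this one in place of $Q$. Steps 2 and 3 are unchanged. In Step 4, drop the encoder term from $\mathrm{err}_{m,\sigma}$. This can only decrease it, and what remains does not depend on the emission kernel. ∎

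### A.5 Navigation

*Proof of Theorem 5.5.* We may assume $R\varepsilon\le1/5$. Take an optimal matching $\sigma$ and write $\mathrm{err}=\mathrm{err}_{m,\sigma}$. Let $U=\sigma(\mathcal S)\setminus\{\dagger\}$. Then $(1-\varepsilon)|\mathcal S|\le|U|\le|\mathcal S|$.

**The model has few extra states.** By Proposition 3.3(1), the model has a strategy from the uniform law on $U$ to the uniform law on $\mathcal S_m$, with load at most $R/|U|$. An action taken at $\sigma(s)$ leaves $U$ with probability at most $\mathrm{err}(s)$. Hence

$$
1-\frac{|U|}{|\mathcal S_m|}\le\frac R{|U|}\sum_s\mathrm{err}(s)\le\frac{R\varepsilon}{1-\varepsilon}\le\frac14 ,
$$

and $|\mathcal S_m|\le\frac43|\mathcal S|$.

**A virtual run.** When both $\sigma(s_0)$ and $\sigma(g)$ lie in $U$, run the routing strategy inside the model from $\sigma(s_0)$ to $\sigma(g)$. Each pair of endpoints has probability at most $1/|\mathcal S|^2$. So the load of this run at each state is at most

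$$
\frac{|\mathcal S_m|^2}{|\mathcal S|^2}\cdot\frac R{|\mathcal S_m|}\le\frac{4R}{3|\mathcal S|}.
$$

Its expected length is at most $\frac{16}9R\le2R$. It therefore exceeds $t$ steps with probability at most $2R/t$.

**Coupling.** Let the true state follow the actions of the virtual run. As long as the virtual state $z_j$ equals $\sigma(s_j)$, couple the transitions so that $z_{j+1}=\sigma(s_{j+1})$ with the largest possible probability. This joint process is independent of the stationary noise.

Suppose that $f_m(x_g)=\sigma(g)$ and that $f_m(x_j)=z_j=\sigma(s_j)$ up to and including the stopping time. Then the agent's actual run coincides with this one, and it ends at $g$. The ways this can fail are as follows.

- The start is unmatched. This has probability at most $\varepsilon$.
- The goal is unmatched or its image is misread. This has probability at most $\varepsilon$.
- An observation is misread, or the coupling breaks, at a step where an action is taken. This has probability at most $\frac{4R}{3|\mathcal S|}\sum_s\mathrm{err}(s)\le\frac43R\varepsilon$.
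- The final observation, at $g$, is misread. This has probability at most $\varepsilon$.

The sum is at most $5R\varepsilon$. ∎

### A.6 Hidden Outcomes

*Proof of Theorem 5.6.* Discard the models that are not $\gamma$-separated. If only one model remains, return it. Otherwise we construct artificial outcomes and learn to read them. The construction uses randomized rounding, as in replicable learning (Impagliazzo et al., 2022).

**Artificial outcomes.** Let $J=\lceil4t_0A/\delta\rceil$. At each transition $s\to s'$, draw a fresh $\theta$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$. Define

$$
o=\Big(\theta,\ \big(\lfloor\iota(a\mid s,s')/\gamma+\theta\rfloor\big)_{a\in\mathcal A}\Big).
$$

By separation, $s$ and $o$ determine $s'$. The same construction, with its own inverse model $\iota_m$, turns each model into one with outcomes and the same kernel $P_m$. On outcomes that are impossible under $m$, define $T_m$ arbitrarily. If these outcomes were visible, `Spread` would succeed with probability at least $1-\delta/2$ within $t_0$ steps, from any starting point.

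**Estimated outcomes.** Keep a second set of weights on the models, initially equal, with normalization $\rho'$. After a transition $x\to x'$, draw $m\sim\rho'$. Compute the outcome using $\widehat\iota=\iota_m(\cdot\mid f_m(x),f_m(x'))$ in place of $\iota$. If this pair is not a transition of $m$, take $\widehat\iota$ to be uniform.

Two reals at distance $r$ have different floors after the shift $\theta$ with probability at most $r+1/J$. So the estimated outcome is wrong with probability at most

$$
\frac{\|\widehat\iota-\iota\|_1}\gamma+\frac AJ\le\frac{\sqrt{8\mathsf h^2(\widehat\iota,\iota)}}\gamma+\frac AJ .\tag{12}
$$

A *run* starts `Spread` afresh from the current observation and feeds it estimated outcomes. If it finishes early or all its weights vanish, it takes a fixed action until $t_0$ steps have passed.

**Training.** A *trial* draws $t$ uniformly from $\{0,\dots,t_0-1\}$ and executes a run for $t$ steps. It then takes one uniform action $a\in\mathcal A$ and observes a transition $x\to x'$. It multiplies the second weight of each $m$ by $\sqrt{\iota_m(a\mid f_m(x),f_m(x'))}$, with the same convention for non-transitions.

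Given the past and $x'$, this action has law $\iota(\cdot\mid s,s')$. Indeed, the law of $x'$ given $s'$ and the past does not depend on $a$.

Let $Z_j$ be the total second weight before trial $j$, divided by the second weight of $m_\star$. Let $\Delta'_j$ be the expectation of $\mathsf h^2(\widehat\iota,\iota)$ at the last step of trial $j$, given the earlier trials. Then $\mathbb E[Z_{j+1}/Z_j\mid\text{earlier trials}]=1-\Delta'_j$. Since $Z_1\le|\mathcal M|$ and $Z_j\ge1$, Jensen's inequality gives

$$
\sum_j\mathbb E\Delta'_j\le\log|\mathcal M| .\tag{13}
$$

**The algorithm.** Put $n'=\lceil128\,(t_0A/(\gamma\delta))^2\log|\mathcal M|\rceil$. Draw $j$ uniformly from $\{1,\dots,n'\}$. Perform $j-1$ trials, then one full run, and return its output.

The first $t$ steps of the full run have the same law as the first $t$ steps of trial $j$ with index $t$. The law of the next transition is at most $A$ times its law under a uniform action. By (12), (13), a union bound over $t$ and Jensen's inequality, the full run receives a wrong outcome with probability at most

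$$
t_0A\left(\frac1\gamma\sqrt{\frac{8\log|\mathcal M|}{n'}}+\frac1J\right)\le\frac\delta2 .
$$

Until the first wrong outcome, the run agrees with one that sees the true artificial outcomes. So it fails with probability at most $\delta$. The total number of steps is at most $n't_0$. ∎

### A.7 The Lower Bound

*Proof of Theorem 5.7.* A state consists of a room, *home* or *far*, and a string $y\in\{0,1\}^d$. The agent observes the state and starts at home. A model is specified by a secret string $y_\star$ and a secret bit $c$.

Actions $0$ and $1$ delete the first bit of $y$ and append the action. In the far room they append its complement instead if $c=1$. The third action switches rooms if $y=y_\star$, and otherwise does nothing. The diameter is at most $2d+1$. The congestion is at most $2^{d+1}$, by Proposition 3.3.

Draw $y_\star$ and $c$ uniformly. Until it leaves home, the agent sees exactly what it would see in a home room with no exit. In $C/8=2^d/4$ steps it therefore leaves with probability at most $1/4$. If it does not leave, its output is the same for both values of $c$. It remains to show that, for fixed $y_\star$, no model $m$ has error at most $1/25$ for both values. The failure probability is then at least $\frac34\cdot\frac12=\frac38$.

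Suppose such an $m$ exists, with matchings $\sigma_0$ and $\sigma_1$. Call a state *good* if its error is below $1/2$ under both. By Markov's inequality, at most $\frac8{25}2^d$ states are not good. Observations are deterministic, so $f_m=\sigma_0=\sigma_1$ on good states. In particular $f_m$ is injective on them.

Each far state is a successor of exactly two far states under actions $0$ and $1$. Since $3\cdot\frac8{25}<1$, some far state $s$ is good and has two good successors $s^0\ne s^1$. Here $s^c$ is the result of action $0$ when the secret bit is $c$. Goodness of $s$ gives

$$
P_m\big(f_m(s^c)\mid f_m(s),0\big)>\tfrac12\qquad\text{for both }c=0\text{ and }c=1 .
$$

This is impossible, because $f_m(s^0)\ne f_m(s^1)$. ∎
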